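# Tower-type complexity for the sum of two monotone operators in reflexive Banach spaces: inverse strong monotonicity of order $2<q<3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many forward and backward steps are needed to find a point with residual at most $\varepsilon$ for the inclusion $0\in Az+Bz$ in an arbitrary reflexive Banach space. Here $B$ is maximal monotone, $A$ satisfies $\langle x-y,Ax-Ay\rangle\ge\|Ax-Ay\|^q$, and the unit ball contains a solution. For $2<q<3$ we prove that this number has a bound independent of the space, and that no such bound is elementary. For small $\varepsilon$, the worst case lies between towers of exponentials of heights $c\log(1/\varepsilon)$ and $\varepsilon^{-C}$, where $c$ and $C$ depend only on $q$. For $q\ge3$ and small $\varepsilon$ there is no bound at all. The lower bounds hold for all deterministic and randomized methods, with $B=0$, in one fixed separable reflexive space. The case $q=2$ is not treated.

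*Keywords:* maximal monotone operator; inverse strongly monotone operator; reflexive Banach space; oracle complexity; Ramsey theorem

*MSC 2020:* 47H05, 47J25, 90C60, 05D10

## 1. Introduction

Let $E$ be a real reflexive Banach space and $E^*$ its dual. We consider the inclusion
$$0\in Az+Bz,\tag{1.1}$$
where $B\colon E\multimap E^*$ is maximal monotone and $A\colon E\to E^*$ is *inverse strongly monotone of order $q$*, that is,
$$\langle x-y,Ax-Ay\rangle\ge\|Ax-Ay\|^q\quad\forall\,x,y\in E.\tag{1.2}$$
A positive constant on the right can be removed by scaling. The name comes from the accretive analogue in [18], and $q=2$ is the classical case. Up to a constant, (1.2) holds with $q=1+1/\nu$ for every $\nu$-Hölder gradient of a convex function (see [24], Section 3.5). The range $2<q<3$ therefore includes the $p$-Laplacian for $3/2<p<2$.

In a Hilbert space with $q=2$, problem (1.1) is solved by the forward-backward method [17]
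$$x_{n+1}=(I+\lambda B)^{-1}(x_n-\lambda Ax_n).$$
Its Halpern version reduces the residual at the rate $1/n$ (see [7]). For variational inequalities with Hölder continuous monotone operators, Nemirovski [19] obtained polynomial rates from a strongly convex distance-generating function.

López et al. [18] and Kimura and Nakajo [15] carried forward-backward splitting to Banach spaces under uniform convexity and smoothness assumptions. Tang, Promkam, Cholamjiak and Sunthrayuth [23] asked whether these assumptions can be dropped while the class of forward operators is enlarged. They studied Mann and Halpern versions of
$$x_{n+1}=(\nabla f+\lambda B)^{-1}(\nabla f(x_n)-\lambda Ax_n);$$
see [6], [14] for other Bregman schemes. However, the function $f$ in [23] is bounded and uniformly convex on bounded sets, and such a function exists only if $E$ has an equivalent uniformly convex norm [4].

For gradients, the geometry of the space is not needed. The conditional gradient method minimizes a convex function with $\nu$-Hölder gradient over a bounded convex set at the rate $n^{-\nu}$ in any norm [21]; see [11] for lower bounds. Hough [13] recently proved convergence of this method for monotone variational inequalities, with rates when the feasible set is strongly convex. This suggests a quantitative form of the question in [23].

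**Question.** Can (1.1) be solved to accuracy $\varepsilon$ in a number of steps that does not depend on the reflexive space $E$? If so, how large is this number?

Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$. Consider problems (1.1)–(1.2) with a solution in the unit ball. Let $N_q(\varepsilon)$ be the least number of forward and backward steps that suffices, in every reflexive space, for a deterministic method to find $x$ and $b\in Bx$ with $\|Ax+b\|\le\varepsilon$. We prove that for $2<q<3$ and all small $\varepsilon$,
$$\operatorname{tow}\bigl(\lfloor c\log(1/\varepsilon)\rfloor\bigr)\le N_q(\varepsilon)\le\operatorname{tow}\bigl(\lceil\varepsilon^{-C}\rceil\bigr),\tag{1.3}$$
where $c,C>0$ depend only on $q$. We also prove that $N_q(\varepsilon)=\infty$ for $q\ge3$ and $\varepsilon<1/12$.

The lower bound in (1.3) is our main result. For $2<q<3$, a rate valid in all reflexive spaces exists, but every such rate is slower than the reciprocal of each fixed iterate of the logarithm. We know of no earlier class of monotone problems whose oracle complexity is finite and not elementary.

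The upper bound combines simplicial decomposition [16] with Ramsey's theorem, used as in the theory of spreading models [5]. The lower bound comes from a construction that turns a uniformly monotone operator on $m$ points into one on $2^m$ points and loses only a constant factor. Recursion on the levels of a binary tree goes back to the stepping-up lemma [8]. It also appears in private learning [3], where Ramsey's theorem gives bounds in the opposite direction [1]. The difficulty here is to preserve monotonicity. The last part of the proof uses Gossez's skew operator [10] and the resisting oracles of [20].

Section 2 fixes the model and recalls three known results. Section 3 proves both bounds, and Section 4 applies them to variational inequalities and equilibrium problems.

## 2. Preliminaries

We write $\langle x,x^*\rangle$ for the value of $x^*\in E^*$ at $x\in E$. The normalized duality mapping is $Jx=\{j\in E^*\colon\langle x,j\rangle=\|x\|^2=\|j\|^2\}$. The letters $c,C$ denote positive constants that depend only on $q$ and may change from line to line. The same applies to constants in $O(\cdot)$. We put $\nu=1/(q-1)$ and $\log^*N=\min\{k\colon\operatorname{tow}(k)\ge N\}$.

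An operator satisfying (1.2) will be called *of order $q$*. Such an operator is monotone, and
$$\|Ax-Ay\|\le\|x-y\|^\nu.\tag{2.1}$$
Since $\nu q=1+\nu$, the operator
$$x\mapsto\rho^{-\nu}\bigl(A(\rho x)-x^*\bigr)\tag{2.2}$$
is again of order $q$ for all $\rho>0$ and $x^*\in E^*$.

A *forward step* evaluates $A$ at one point. A *backward step* with data $(x,x^*,\lambda)\in E\times E^*\times(0,\infty)$ returns a pair $(y,b)$ such that
$$b\in By,\qquad 0\in b+x^*+\lambda J(y-x).\tag{2.3}$$
For $x=0$ this evaluates $(\lambda J+B)^{-1}$, and for $x^*=0$ it evaluates the metric resolvent. Such a pair exists by Lemma 2.1, and we fix one choice for each set of data.

A *method* chooses its steps and its output as arbitrary functions of the preceding answers. A randomized method may also use a random seed, in a measurable way.

**Lemma 2.1** (Rockafellar; see [22], Section 29). *If $E$ is reflexive and $B$ is maximal monotone, then $\operatorname{ran}(B+J)=E^*$.*

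**Lemma 2.2** ([12]). *Let $K$ be a nonempty bounded closed convex subset of a reflexive space $E$, and let $F\colon K\to E^*$ be monotone and continuous. Then some $x\in K$ satisfies $\langle y-x,Fx\rangle\ge0$ for all $y\in K$.*

**Lemma 2.3** ([9]). *There is an absolute constant $C_0\in\mathbb N$ with the following property. Let $d\ge k$ and $n\ge\operatorname{tow}(C_0(k+\log^*(dt)))$, and colour the $k$-element subsets of $\{1,\dots,n\}$ with $t$ colours. Then some set of $d$ elements has all its $k$-element subsets of one colour.*

## 3. Main results

We work under the following normalization.

**Assumption 3.1.**

(i) $E$ is a real reflexive Banach space.

(ii) $A\colon E\to E^*$ is of order $q$, and $B\colon E\multimap E^*$ is maximal monotone.

(iii) Problem (1.1) has a solution $z$ with $\|z\|\le1$.

### 3.1. Upper bound theorem

In this subsection $2<q<3$, so $1/2<\nu<1$. For a mapping $T\colon E\to E$, let $\mathcal S(T,n)$ be the set of the terms $x_1,\dots,x_n$ of all sequences
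$$x_0=0,\qquad x_j=\sum_{i<j}t_{ji}Tx_i,\tag{3.1}$$
where the $t_{ji}$ are nonnegative integer multiples of $n^{-2}$ with $\sum_it_{ji}=1$. This set has at most $n(n^2+1)^{n^2}$ elements.

For $w\in E^*$ and $\alpha,\varepsilon\in(0,1]$, let $T_{w,\alpha,\varepsilon}x$ be the point $y$ returned by the backward step with data
$$\bigl(0,\ (1-\alpha)w+\alpha Ax,\ \alpha\varepsilon\bigr).$$
Put $\rho(\varepsilon)=(5/\varepsilon)^{1/(1-\nu)}$.

**Algorithm 3.2.** *Given $\varepsilon\in(0,1/2]$ and $n\in\mathbb N$, put $\rho=\rho(\varepsilon)$ and $\varepsilon_1=(\varepsilon\rho^{-3})^q/4$.*

1. *Compute $X_1=\mathcal S(T_{0,1,\varepsilon_1},n)$.*
2. *Compute the union $X_2$ of the sets $\mathcal S(T_{Ax',\rho^{-2},\varepsilon},n)$ over $x'\in X_1$.*
3. *For each $x\in X_2$, take the backward step with data $(x,Ax,1)$. Among the resulting pairs $(\hat x,\hat b)$, return one with the least $\|A\hat x+\hat b\|$.*

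The restriction $q<3$ enters through the next lemma. Put $\kappa=(3-q)/24$.

**Lemma 3.3.** *Let $A$ be of order $q$ and have a zero in the unit ball. Let $L\in\mathbb N$ and $n\ge\operatorname{tow}(\lceil CL^6\rceil)$. Suppose that $x_1,\dots,x_n$ lie in the unit ball and*
$$\langle x_i-x_j,Ax_j\rangle\ge-L^{-3}\quad\text{for } i<j.$$
*Then $\|Ax_i-Ax_j\|\le CL^{-\kappa}$ for some $i<j$.*

Proof. On the unit ball we have $\|Ax\|\le2$ and $\|Ax-Ay\|\le2\|x-y\|^{1/2}$. We may assume that $L$ is large. Put $\tau=1/L$, $k=L^6$ and $l=L^5$.

For a set of indices $P=\{s_1<\dots<s_k\}$, let $x_P=k^{-1}\sum_rx_{s_r}$. Colour $P$ by the $k$ integers $\lfloor\tau^{-3}\langle x_{s_r},Ax_P\rangle\rfloor$. Lemma 2.3 gives a homogeneous set $\Omega$ of $2k$ indices. Replacing one element of $P$ changes $Ax_P$ by $O(k^{-1/2})=O(\tau^3)$. Hence there are $a_1,\dots,a_k\in[-2,2]$ such that
$$\langle x_t,Ax_P\rangle=a_r+O(\tau^3)\quad\text{if }P\subset\Omega,\ t\in\Omega,\ s_{r-1}<t<s_{r+1},\tag{3.2}$$
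where $s_0=-\infty$ and $s_{k+1}=\infty$. We show that the numbers $a_r$ are almost equal.

Given $r<r'$, choose $P,P'\subset\Omega$ that agree outside the positions $r,\dots,r'$ and satisfy $s_{r'}<s'_r$. By (3.2),
$$\begin{aligned}\langle x_{s_{r'}},Ax_P-Ax_{P'}\rangle&=a_{r'}-a_r+O(\tau^3),\\ \langle x_P-x_{P'},Ax_P-Ax_{P'}\rangle&=\frac1k\sum_{i=r}^{r'}(2a_i-a_r-a_{r'})+O(\tau^3).\end{aligned}$$
The first identity and Hölder continuity give
$$|a_{r'}-a_r|\le C\bigl((r'-r)/k\bigr)^{1/2}.\tag{3.3}$$
Both identities and (1.2) give
$$|a_{r+l}-a_r|^q\le\frac4k\sum_{i=0}^l(a_{r+i}+a_{r+l-i}-a_r-a_{r+l})+C\tau^3.\tag{3.4}$$

Let $\sigma=\tau^{(3-q)/4}\ge\tau$. Take a smooth $\phi\colon\mathbb R\to[0,1]$ that vanishes outside $[\sigma,1-\sigma]$, equals $1$ on $[2\sigma,1-2\sigma]$, and satisfies $|\phi''|\le C\sigma^{-2}$. Multiply (3.4) by $\phi_r=\phi(r/k)$ and sum over $r$. After a shift of indices, the coefficient of $a_r$ on the right is
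$$\frac4k\sum_{i=0}^l(\phi_{r-i}+\phi_{r-l+i}-\phi_r-\phi_{r-l})=O(\tau^3\sigma^{-2}).$$
By Hölder's inequality, the sum of $|a_{r+l}-a_r|$ over $2\sigma\le r/k\le1-2\sigma$ is at most $Ck(\tau^3\sigma^{-2})^{1/q}$. Some residue class modulo $l$ therefore contributes at most
$$C\tau^{-1}(\tau^3\sigma^{-2})^{1/q}=C\sigma^{2/q}.$$
Every index is within $3\sigma k$ of this progression. Thus (3.3) yields $\max a_r-\min a_r\le C\sigma^{1/2}$.

Finally, let $P$ consist of the first $k$ elements of $\Omega$. For each $j\in\Omega\setminus P$,
$$\|Ax_P-Ax_j\|^q\le\langle x_P-x_j,Ax_P\rangle-\langle x_P-x_j,Ax_j\rangle\le C\sigma^{1/2}.$$
Since $\sigma^{1/6}=L^{-\kappa}$, any two such indices have the required property. □

**Lemma 3.4.** *Let $A$ be of order $q$, $\|z\|\le1\le\rho$, and $n\ge\operatorname{tow}(\lceil CL^6\rceil)$. Suppose that $T$ maps the ball of radius $\rho$ into itself and that $\langle Tx-z,Ax-Az\rangle\le\eta$ on this ball. Then some $x\in\mathcal S(T,n)$ satisfies*
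$$\|Ax-Az\|^q\le\eta+C\rho^2L^{-\kappa}.$$

Proof. By (2.2) we may assume that $\rho=1$ and $Az=0$. We construct a sequence (3.1) inductively. Lemma 2.2 gives a solution of the variational inequality for $A$ on $K_j=\operatorname{conv}\{Tx_0,\dots,Tx_{j-1}\}$. Rounding its coefficients moves it by at most $1/n$ and produces a point $x_j$ with
$$\langle y-x_j,Ax_j\rangle\ge-Cn^{-1/2}\ge-L^{-3}\quad\forall\,y\in K_j.$$
Since $x_i\in K_j$ for $1\le i<j$, Lemma 3.3 gives $i<j$ with $\|Ax_i-Ax_j\|\le CL^{-\kappa}$. Then
$$\|Ax_j\|^q\le\langle x_j-z,Ax_j\rangle\le\langle Tx_i-z,Ax_j\rangle+L^{-3}\le\eta+CL^{-\kappa}.\qquad\square$$

**Theorem 3.5.** *Let $2<q<3$ and let Assumption 3.1 hold. For a sufficiently large constant $C$, Algorithm 3.2 with $n=\operatorname{tow}(\lceil\varepsilon^{-C}\rceil)$ uses at most $2^{2^n}$ steps. It returns $\hat x$ and $\hat b\in B\hat x$ with $\|A\hat x+\hat b\|\le C\varepsilon^{1/6}$.*

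Proof. Let $(y,b)$ be the answer to a backward step with data $(0,x^*,\lambda)$. Since $-Az\in Bz$, monotonicity gives
$$\langle y-z,x^*-Az\rangle\le-\lambda(\|y\|^2-\|y\|).$$
It follows that
$$\langle y-z,x^*-Az\rangle\le\lambda/4,\qquad\|y\|\le2+\|x^*-Az\|/\lambda.\tag{3.5}$$

Consider $T=T_{w,\alpha,\varepsilon}$ on the ball of radius $\rho=\rho(\varepsilon)$, and suppose that
$$(1-\alpha)\|w-Az\|\le\alpha\varepsilon/\rho.\tag{3.6}$$
The data defining $Tx$ then satisfy $\|x^*-Az\|/\lambda\le1+2\rho^\nu/\varepsilon\le\rho-2$. By (3.5) and (2.3),
$$\|Tx\|\le\rho,\qquad\langle Tx-z,Ax-Az\rangle\le3\varepsilon,\qquad\|b+Az\|\le2\alpha\varepsilon\rho.\tag{3.7}$$
Apply Lemma 3.4 with $L$ of the order of a large fixed power of $1/\varepsilon$. It gives $x\in\mathcal S(T,n)$ with $\|Ax-Az\|^q\le4\varepsilon$.

In Step 1 we have $\alpha=1$, so this argument applies with $\varepsilon_1$ in place of $\varepsilon$. Hence some $x'\in X_1$ satisfies $\|Ax'-Az\|\le\varepsilon\rho^{-3}$. This is (3.6) for the corresponding mapping in Step 2. We obtain a convex combination $x=\sum t_iy_i\in X_2$ and elements $b_i\in By_i$ such that
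$$\|Ax-Az\|\le(4\varepsilon)^{1/q},\qquad\|y_i\|\le\rho,\qquad\|b_i+Az\|\le2\varepsilon/\rho.$$

Let $(\hat x,\hat b)$ be the pair computed from $x$ in Step 3, and put $d=\|\hat x-x\|$. Then
$$0\le\sum_it_i\langle\hat x-y_i,\hat b-b_i\rangle\le-d^2+d(4\varepsilon)^{1/q}+(d+2\rho)\frac{2\varepsilon}\rho.$$
Thus $d\le C\varepsilon^{1/3}$ and $\|A\hat x+\hat b\|\le d^\nu+d\le C\varepsilon^{1/6}$. The number of steps is $O\bigl(n^2(n^2+1)^{2n^2}\bigr)$, which is at most $2^{2^n}$. □

### 3.2. Stepping-up construction

In this subsection $q>2$ is arbitrary and $\theta=1-2/q\in(0,1)$. Let
$$\Sigma_n=\Bigl\{p\in(0,\infty)^n\colon\sum_jp_j<1\Bigr\}.$$
A *field* is a smooth mapping $u\colon\Sigma_n\to\mathbb R^n$. It is *increasing* if $u_1(p)\le\dots\le u_n(p)$ for every $p$.

All inequalities below are meant for every $p\in\Sigma_n$ and every $h\in\mathbb R^n$. Dots denote derivatives at $\tau=0$ along the line $p+\tau h$. We put
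$$F_i=\sum_{j\le i}p_j,\quad H_i=\sum_{j\le i}h_j,\quad I=\sum_j\frac{h_j^2}{p_j},\quad\|x\|_p^2=\sum_jp_jx_j^2,\quad S(u)=\sum_j\dot u_jh_j,$$
with $F_0=H_0=0$. A field $u$ is monotone exactly when $S(u)\ge0$.

**Definition 3.6.** A field $u$ is *regular* if $u=u^+-u^-$, where $u^+$ and $u^-$ are increasing fields with entries in $[0,1]$ and
$$\|\dot u^+\|_p^2+\|\dot u^-\|_p^2\le S(u).\tag{3.8}$$
For $0<\delta\le1$, a regular field is *$\delta$-good* if
$$\delta\max_iH_i^2\le S(u)^{1-\theta}I^\theta.\tag{3.9}$$

On $\Sigma_1$, the field $u(p)=p$ is $1$-good. Inequality (3.9) will give uniform monotonicity of order $q$, and regularity is what allows the induction to continue.

We shall use the field
$$Z_k(p)=(1+F_n)^2-(1+F_{k-1})^2,$$
which comes from the upwind discretization of the Burgers operator. We have $Z\cdot h=\sum_j\bigl((1+F_j)^2-(1+F_{j-1})^2\bigr)H_j$. Differentiating and using $2H_{j-1}H_j=H_{j-1}^2+H_j^2-h_j^2$, we obtain
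$$S(Z)=\sum_j\bigl(p_jH_j^2+(1+F_{j-1})h_j^2\bigr)+(1+F_n)H_n^2.\tag{3.10}$$

**Lemma 3.7.** *Let $M\ge1$, and let $W,D$ be fields with entries bounded by $M$ in absolute value. Suppose that $D$ and $D+W$ are increasing, that $S(W)\ge0$, and that*
$$\|\dot W\|_p^2+\|\dot D\|_p^2\le M\Bigl(S(W)+\sum_{i=1}^{n-1}(D_{i+1}-D_i)H_i^2+H_n^2\Bigr).\tag{3.11}$$
*Then there are a field $Y$ and a number $M'$, depending only on $M$, such that*
$$S(W+Y)\ge\tfrac12S(W)+H_n^2,\qquad|Y_{j+1}-Y_j|\le M'p_j,$$
*and $\lambda(W+Y)$ is regular for $0<\lambda\le1/M'$.*

Proof. Put $e_j=M+1-D_j$ for $j\le n$, $e_{n+1}=0$, and $\Theta=\sum_{i=1}^n(e_i-e_{i+1})H_i^2$. The coefficients in $\Theta$ are nonnegative and have sum at most $2M+1$. The right side of (3.11) is at most $M(S(W)+\Theta)$.

Let $Y'_k=2\sum_{j\ge k}e_jp_j$, so that $Y'\cdot h=2\sum_je_jp_jH_j$. Since $2h_jH_j\ge H_j^2-H_{j-1}^2$, summation by parts gives
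$$S(Y')\ge\Theta-2\|\dot D\|_p\|H\|_p\ge\Theta-\tfrac12(S(W)+\Theta)-2M\|H\|_p^2.$$
For $Y=Y'+(2M+1)Z$, we deduce from (3.10) that
$$S(W+Y)\ge\tfrac12(S(W)+\Theta)+S(Z).$$

Next,
$$\begin{aligned}\tfrac12\dot Y'_k&=-\sum_{j\ge k}\dot D_jp_j+\sum_{i\ge k}(e_i-e_{i+1})H_i-e_kH_{k-1},\\ \tfrac12\dot Z_k&=(1+F_n)H_n-(1+F_{k-1})H_{k-1},\end{aligned}$$
and $\sum_kp_kH_{k-1}^2\le2S(Z)$. By the Cauchy–Schwarz inequality and (3.11), each of $\|\dot W\|_p^2$, $\|\dot D\|_p^2$ and $\|\dot Y\|_p^2$ is at most a multiple of $S(W+Y)$, with a factor depending only on $M$.

Finally, $W+Y=(W+D)-(D-Y)$ is a difference of bounded increasing fields. Add the same constant to both and multiply by a small $\lambda$. This gives regularity, because the left side of (3.8) scales by $\lambda^2$ and the right side by $\lambda$. The bound on $|Y_{j+1}-Y_j|$ follows from the definition of $Y$. □

**Proposition 3.8.** *If there is a $\delta$-good field on $\Sigma_m$, then there is a $c\delta$-good field $u'$ on $\Sigma_{2^m}$. Moreover, $|u'_i-u'_j|\le\sum_{k\in v}p_k$ whenever $i$ and $j$ lie in a dyadic subinterval $v$ of $\{1,\dots,2^m\}$.*

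The idea is as follows. Walk down the dyadic tree, always entering the heavier half. The discarded halves form a measure on the $m$ levels, and we apply the given field to this measure. We do this separately at each scale of mass, and separately for the left and the right halves.

Proof. Let $u=u^+-u^-$ be the given field, and let $n=2^m$.

*Step 1: Definitions.* A *node* is a dyadic interval $v=\{v^-+1,\dots,v^+\}$. Its *ends* are $v^-$ and $v^+$, its mass is $p(v)=\sum_{j\in v}p_j$, and its indicator vector is $1_v$. A node with more than one point is *inner*. Inner nodes have levels $|v|=1,\dots,m$, counted from the root.

For an inner node with left half $v_0$ and right half $v_1$, put
$$a=p(v_0),\quad b=p(v_1),\quad r=a+b,\quad s=a/r,$$
$$w^0=rs(1-s)^2,\quad w^1=rs^2(1-s),\quad\mu=w^0+w^1=ab/r,\quad\mathcal E_v=s(1-s)\dot r^2+r^2\dot s^2.$$
We add the subscript $v$ when needed. Sums over $v$ range over the inner nodes unless stated otherwise. For a polynomial $f$, the second derivative of $rf(s)$ along the line is $rf''(s)\dot s^2$.

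Let $\beta$ range over the numbers $2^{-i/2}$, $i\ge1$. Fix a smooth $\zeta\ge0$ with compact support in $(1,2)$ such that the functions $\chi_\beta(r)=\zeta(r/\beta)^2$ sum to $1$ on $(0,1)$. Note that $|\chi_\beta'|\le C\sqrt{\chi_\beta}/\beta$.

Consider the inner nodes with $\beta<r<2\beta$. None of them contains two disjoint ones, so comparability under inclusion is an equivalence relation on these nodes. We call its classes *$\beta$-chains*. In a chain, each node after the first is the heavier half of its predecessor. Hence the lighter halves along a chain are pairwise disjoint and have total mass at most $2\beta$.

For a $\beta$-chain $\Gamma$ and $e\in\{0,1\}$, define $\pi\in\Sigma_m$ by
$$\pi_{|v|}=\frac1{4m}+\frac{\chi_\beta(r_v)w^e_v}{4\beta}\quad(v\in\Gamma),\qquad\pi_l=\frac1{4m}\quad\text{at the other levels}.$$
For $v\in\Gamma$, put $\gamma_v^\pm=u^\pm_{|v|}(\pi)$ and $\gamma_v=\gamma_v^+-\gamma_v^-$. For nodes in no $\beta$-chain, put $\gamma_v^\pm=0$. We often omit the indices $\beta$ and $e$. Define fields $U^{e\pm}$ and $V$ by
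$$U^{e\pm}\cdot h=\sum_\beta\beta^{1+\theta}\sum_v\gamma_v^\pm(\chi\dot w^e-w^e\dot\chi),\qquad V\cdot h=\sum_v\bigl((1+\theta)\mu r^\theta\dot r-r^{1+\theta}\dot\mu\bigr).$$

These fields are smooth. Indeed, on the open set where $\beta<r_v<2\beta$, the vector $\pi$ attached to $v$ is obtained by summing smooth contributions from all inner nodes comparable with $v$. The factors $\chi$ and $\chi'$ vanish near the ends of this range, and the sum over $\beta$ is locally finite.

*Step 2: Monotonicity.* Let $S_\Gamma$ be the value of $S(u)$ at $\pi$ in the direction $\dot\pi$. Since $\dot\pi$ vanishes at the levels outside $\Gamma$, the definition of $S$ and (3.8) give
$$\sum_{v\in\Gamma}\dot\gamma_v(\chi\dot w+w\dot\chi)=4\beta S_\Gamma,\qquad\sum_{v\in\Gamma}\chi w(\dot\gamma_v^\pm)^2\le4\beta S_\Gamma.\tag{3.12}$$

Put $\mathcal E_\Gamma=\sum_{v\in\Gamma}\mathcal E_v$. The derivative of $\sum_{v\in\Gamma}\gamma_v(\chi\dot w-w\dot\chi)$ equals
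$$4\beta S_\Gamma-2\sum_{v\in\Gamma}\dot\gamma_vw\dot\chi+\sum_{v\in\Gamma}\gamma_v(\chi\ddot w-w\ddot\chi).$$
The terms $\dot\chi\dot w$ have cancelled, which is the reason for the minus sign in the definition of $U^{e\pm}$. The middle sum is $O(\sqrt{S_\Gamma\mathcal E_\Gamma})$ by (3.12), and the last sum is $O(\mathcal E_\Gamma/\beta)$. So the derivative is at least $\beta S_\Gamma-C\mathcal E_\Gamma/\beta$.

On the other hand,
$$S(V)=\sum_vr^\theta\bigl(\theta(1+\theta)s(1-s)\dot r^2+2r^2\dot s^2\bigr)\ge\theta\sum_vr^\theta\mathcal E_v.$$
For a sufficiently large constant $C_1$, the field
$$W=U^{0+}-U^{0-}+U^{1+}-U^{1-}+C_1V$$
therefore satisfies
$$S(W)\ge Q:=\sum_{e,\beta,\Gamma}\beta^{2+\theta}S_\Gamma+\sum_vr^\theta\mathcal E_v.\tag{3.13}$$

*Step 3: Partial sums.* We prove that
$$\max_i|H_i|\le|H_n|+C\bigl(\delta^{-1}Q^{1-\theta}I^\theta\bigr)^{1/2}.\tag{3.14}$$

Consider a $\beta$-chain. Let $x\ge y$ be the masses of the two halves of one of its nodes. We have $w\le y$, and both $|\dot w|/w$ and $|\dot r|/r$ are $O(|\dot x|/x+|\dot y|/y)$. Therefore
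$$\sum_l\frac{\dot\pi_l^2}{\pi_l}\le\frac C\beta\sum_{v\in\Gamma}\Bigl(\frac{\dot y^2}y+\frac yx\cdot\frac{\dot x^2}x\Bigr)\le\frac{CI}\beta.$$
The last inequality uses the Cauchy–Schwarz inequality, the disjointness of the lighter halves, and $x>\beta/2$. Apply (3.9) to $u$ at $\pi$, and use $S_\Gamma\le\beta^{-2-\theta}Q$. For any run of consecutive nodes of $\Gamma$, we obtain
$$\Bigl(\sum(\chi\dot w+w\dot\chi)\Bigr)^2\le C\delta^{-1}\beta^{\theta^2}Q^{1-\theta}I^\theta,\tag{3.15}$$
because $2-(2+\theta)(1-\theta)-\theta=\theta^2$.

Let $M_k$ be the maximum of $|H_n|$ and of $|H_i|$ over all ends $i$ of halves of inner nodes with $r>2^{-k}$. Then $M_0=|H_n|$, and $M_k=\max_i|H_i|$ for large $k$.

Suppose that $2^{-k-1}<r_v\le2^{-k}$. Let $v^*$ be the largest node that contains $v$ and has mass at most $2^{-k}$. At the ends of $v^*$ we have $|H|\le M_k$. Walk down from $v^*$ to a heavier half of $v$. Every move discards a lighter half, and $\sum s(1-s)\le2$ along the walk.

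A move changes the value of $H$ at the left end by $\dot a$ if the left half is discarded, and by $0$ otherwise. Since $w^0-a=rs^2(s-2)$ and $w^0=rs(1-s)^2$, in both cases this change is
$$\dot w^0+O\bigl(s(1-s)(|\dot r|+r|\dot s|)\bigr).$$
Write $w^0=\sum_\beta\chi_\beta w^0$. Only boundedly many $\beta$ contribute along the walk, and all are comparable with $2^{-k}$. Thus (3.15) bounds the partial sums of the terms $\dot w^0$.

The square of the total error is at most $C\sum\mathcal E_v\le C2^{k\theta}Q$, by the Cauchy–Schwarz inequality. It is also at most $C2^{-k}I$, since $\dot a^2+\dot b^2\le rI$. Hence it is at most $C2^{-k\theta^2}Q^{1-\theta}I^\theta$.

The right ends are treated in the same way with $w^1$. Every end of a half of $v$ is an end of a visited node, so
$$M_{k+1}\le M_k+C\bigl(\delta^{-1}2^{-k\theta^2}Q^{1-\theta}I^\theta\bigr)^{1/2}.$$
Summation over $k$ proves (3.14).

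*Step 4: Increasing decomposition.* For one-point nodes put $r_v=0$, while $p(v)$ keeps its meaning. For any node $v$ other than the root, let $\hat v$ be its parent, and write $\Delta\varphi_v=\varphi_v-\varphi_{\hat v}$. Put $\ell_v=r_{\hat v}^\theta-r_v^\theta$. Put $d_v^\pm=\Delta\gamma_v^\pm$ if $v$ and $\hat v$ lie in one $\beta$-chain, and $d_v^\pm=0$ otherwise. Sums involving $\Delta\varphi_v$, $\ell_v$ or $d_v^\pm$ range over all nodes other than the root.

Since $u^\pm$ is increasing, $d_v^\pm\ge0$. For every point $j$ and every node $v$ other than the root,
$$\sum_{v\ni j}\ell_v\le1,\qquad\sum_{v\ni j}\sum_\beta\beta^\theta d_v^\pm\le C,\qquad p(v)\ell_v\ge\theta r_{\hat v}^\theta\mu_{\hat v}.\tag{3.16}$$
The last inequality follows from the concavity of $t^\theta$.

Let $\xi$ be a fixed smooth function with compact support in $(1,2)$. Then $\sum_\beta\beta^{\theta-1}|\xi'(t/\beta)|\le Ct^{\theta-1}$. Integrating from $r_v$ to $r_{\hat v}$, we find that
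$$\varphi_v=\sum_\beta\beta^\theta\gamma_v^\pm\xi(r_v/\beta)\quad\text{satisfies}\quad\Delta\varphi_v=\sum_\beta\beta^\theta\xi(r_v/\beta)d_v^\pm+O(\ell_v).\tag{3.17}$$

For numbers $\varphi_v$ that vanish on one-point nodes, put
$$\mathsf L[\varphi]=\sum_v\varphi_vb\,1_{v_0},\qquad\mathsf R[\varphi]=\sum_v\varphi_va\,1_{v_1}.$$
For $0<i<n$, the nodes with left end $i$ are nested, as are those with right end $i$. Summation by parts along these two families gives
$$\begin{aligned}\mathsf L[\varphi]_{i+1}-\mathsf L[\varphi]_i&=\sum_{v^-=i}p(v)\Delta\varphi_v,\\ \mathsf R[\varphi]_{i+1}-\mathsf R[\varphi]_i&=-\sum_{v^+=i}p(v)\Delta\varphi_v.\end{aligned}\tag{3.18}$$
In particular, $\Lambda=\mathsf R[r^\theta]-\mathsf L[r^\theta]$ is increasing. Its increment at $i$ is the sum of $p(v)\ell_v$ over the nodes that have $i$ as an end.

Call a vector *small* if it has the form $\sum_v\bigl(O(r^\theta\mu)1_{v_0}+O(r^\theta\mu)1_{v_1}\bigr)$. By (3.16), the increments of a small vector are bounded in absolute value by $C$ times those of $\Lambda$. Direct differentiation gives
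$$\begin{aligned}V&=-\mathsf L[r^\theta]-\mathsf R[r^\theta]+(2+\theta)\sum_vr^\theta\mu1_v,\\ U^{0\pm}&=\sum_\beta\beta^{1+\theta}\sum_v\gamma_v^\pm\Bigl(\chi(1-s)^2(1-2s)1_{v_0}+2\chi s^2(1-s)1_{v_1}-\chi'w^01_v\Bigr).\end{aligned}\tag{3.19}$$
The formula for $U^{1\pm}$ is the mirror image. Thus $U^{0\pm}-\mathsf L[\varphi]$ and $U^{1\pm}-\mathsf R[\varphi]$ are small, where $\varphi$ is given by (3.17) with $\xi(t)=\zeta(t)^2/t$ and the appropriate $e$.

For a sufficiently large constant $C_2$, put
$$D=U^{0+}+U^{0-}-U^{1+}-U^{1-}+C_2\Lambda.$$
By (3.17) and (3.18), both $D$ and $D+W=2U^{0+}-2U^{1-}+C_1V+C_2\Lambda$ are increasing.

The same formulas bound the increments of $D$ from below. Let $\omega_v^e=\ell_v+\sum_\beta\beta^\theta\chi_\beta(r_v)(d_v^++d_v^-)$, where $d^\pm_v$ carries the index $e$. Then
$$\mathcal T:=\sum_{v\ne\text{root}}p(v)\bigl(\omega_v^0H_{v^-}^2+\omega_v^1H_{v^+}^2\bigr)\le C\Bigl(\sum_{i=1}^{n-1}(D_{i+1}-D_i)H_i^2+H_n^2\Bigr).\tag{3.20}$$
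The sum $\mathcal T$ includes the one-point nodes. Its terms with $v^+=n$ are bounded by means of (3.16).

*Step 5: Size and derivatives.* Let $X$ be one of the six fields $U^{e\pm}$, $V$, $\Lambda$, and fix a point $j$. For an inner node $v\ni j$, now let $x$ be the mass of the half containing $j$, and let $y=r-x$. Then
$$\sum_{v\ni j}r^{\theta-1}y\le\int_0^1t^{\theta-1}\,dt=1/\theta.\tag{3.21}$$

By (3.19), the entry $X_j$ is a sum over $v\ni j$ of terms $f(r,y)$ or $\gamma_v^\pm f(r,y)$, with at most two terms for each node. The function $f$ depends only on $\beta$ and on which half contains $j$. In every case $f(r,0)=0$, the first derivatives of $f$ are $O(r^\theta)$, and the second derivatives are $O(r^{\theta-1})$. In particular $f=O(y)$, so
$$|X_j|\le C,\qquad|X_i-X_j|\le Cp(v)\quad\text{for }i,j\in v.\tag{3.22}$$

We claim that
$$\|\dot X\|_p^2\le C(Q+\mathcal T+H_n^2).\tag{3.23}$$
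We have
$$\dot f=\partial_yf(r,0)\,\dot y+O\bigl(r^{\theta-1}y(|\dot a|+|\dot b|)\bigr).\tag{3.24}$$
Accordingly, $\dot X_j$ splits into three parts.

(a) *The terms $\dot\gamma_v^\pm f$.* Here $|f|\le C\beta^{1+\theta}\sqrt\chi\,w/x$ and $w/x\le y/r$. By the Cauchy–Schwarz inequality and (3.21), the square of their sum is at most
$$C\sum_\beta\sum_{v\ni j}\beta^{2+\theta}\chi\frac wx(\dot\gamma_v^\pm)^2.$$
Multiplying by $p_j$ and summing over $j$ cancels the denominator $x$. By (3.12), the result is at most $CQ$.

(b) *The error terms in (3.24).* By (3.21), the square of their sum is at most $C\sum_{v\ni j}r^{\theta-1}y(\dot a^2+\dot b^2)$. Summation against $p_j$ gives $C\sum_vr^\theta\mu(\dot a^2+\dot b^2)$. The numbers $\dot a$ and $\dot b$ are differences of values of $H$ at the ends of $v_0$ and $v_1$. So this sum is at most $C\mathcal T$, by (3.16).

(c) *The main terms in (3.24).* If $j\in v_1$, then $\dot y$ is the change of $H$ at the left end as we pass from $v$ to the half containing $j$. If $j\in v_0$, this change is zero. Summation by parts therefore turns the terms with $j\in v_1$ into
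$$-\sum_{v\ni j}\Delta\psi_v\,H_{v^-}.$$
Here $\psi_v$ is the coefficient of $\dot y$ in the main term for the right half of $v$, and $\psi_v=0$ on one-point nodes. The terms with $j\in v_0$ give a similar sum over right ends, together with a term $O(|H_n|)$ from the root.

For $V$ and $\Lambda$, the coefficients are constant multiples of $r^\theta$, so $|\Delta\psi_v|\le C\ell_v$. For $U^{0\pm}$, formula (3.19) shows that the main terms with $j\in v_0$ vanish. It also shows that $\psi_v=-\sum_\beta\beta^{1+\theta}\gamma_v^\pm\chi'_\beta(r_v)$. Hence (3.17), with $\xi=-(\zeta^2)'$, gives
$$|\Delta\psi_v|\le C\Bigl(\ell_v+\sum_\beta\beta^\theta\sqrt{\chi_\beta(r_v)}\,d_v^\pm\Bigr).$$
By the Cauchy–Schwarz inequality and (3.16), the square of the sum over left ends is at most $C\sum_{v\ni j}\omega_v^0H_{v^-}^2$. The sums over right ends and the fields $U^{1\pm}$ are treated symmetrically. Summation against $p_j$ gives $C(\mathcal T+H_n^2)$, and (3.23) follows.

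*Step 6: Conclusion.* By (3.13), (3.20), (3.22) and (3.23), Lemma 3.7 applies to $W$ and $D$ with $M$ depending only on $q$. Put $u'=\lambda(W+Y)$ with a small constant $\lambda$. Then $u'$ is regular and has the stated bound on dyadic intervals. Moreover, $S(u')\ge\lambda(Q/2+H_n^2)$ and $H_n^2\le I$. Thus (3.14) gives (3.9) for $u'$ with $c\delta$ in place of $\delta$. □

### 3.3. Lower bound theorem

Let $\Pi_n$ be the set of probability vectors in $\mathbb R^n$.

**Lemma 3.9.** *Let $q>2$, $n=\operatorname{tow}(k)$ and $\eta=1/(4n)$. There is a continuous mapping $g\colon\Pi_{n+1}\to\mathbb R^{n+1}$ such that, for all $p,p'\in\Pi_{n+1}$ and $h=p'-p$,*
$$(g(p')-g(p))\cdot h\ge\delta\max_i|H_i|^q,\tag{3.25}$$
$$|g_s(p)-g_j(p)|\le\eta+\sum_{i\ge j}p_i\quad\text{for }j\le s.\tag{3.26}$$
*Here $\delta=c^{k+1}$. If $q\ge3$, one can take $\delta=1/48$.*

Proof. Start on $\Sigma_1$ and apply Proposition 3.8 a total of $k+1$ times. This gives a $c^{k+1}$-good field $u$ on $\Sigma_{2^n}$ with the stated bound on dyadic intervals.

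Consider a segment in $\Sigma_{2^n}$ with increment $h$. On its middle third, the $j$th coordinate is at least $|h_j|/3$, and so $I\le6$. Since $2/(1-\theta)=q$, inequality (3.9) gives $S(u)\ge c^{k+1}\max_i|H_i|^q$ there, with a new $c$. Integration along the segment shows that $u$ satisfies (3.25).

For $1\le s\le n+1$, let $v^s$ consist of the last $2^{n+1-s}$ points, and let $t_s$ be its first point. Then $t_1<\dots<t_{n+1}$, and $t_i\in v^j$ exactly when $i\ge j$. Put
$$g_s(p)=u_{t_s}\Bigl(\eta2^{-n}(1,\dots,1)+\frac12\sum_ip_i1_{\{t_i\}}\Bigr).$$
Then (3.25) holds after another change of $c$, and the bound on the dyadic interval $v^j$ gives (3.26).

For $q\ge3$, take $g=Z/4$ on $\Pi_{n+1}$, for which (3.26) is immediate. Identity (3.10) is polynomial, so it holds on $\Pi_{n+1}$. Integrating it and using $p_j+p'_j\ge|h_j|$, we get
$$(Z(p')-Z(p))\cdot h\ge\sum_j\bigl(\tfrac12|h_j|H_j^2+h_j^2\bigr).$$
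Since $|h_j|\le1$, we have $\bigl||H_j|^3-|H_{j-1}|^3\bigr|\le6|h_j|H_j^2+6h_j^2$. The sum above is therefore at least $\frac1{12}\max_i|H_i|^3$. As $|H_i|\le1$, inequality (3.25) follows. □

**Theorem 3.10.** *There is a separable reflexive Banach space $E_*$ with the following property. Let $q>2$ and $N\ge1$. Consider any deterministic or randomized method that chooses points $x_1,\dots,x_N\in E_*$, each $x_j$ on the basis of $Ax_1,\dots,Ax_{j-1}$. Then there is an operator $A$ of order $q$, with a zero in the unit ball, such that with probability at least $1/2$,*
$$\min_{j\le N}\|Ax_j\|\ge\begin{cases}c^{\,1+\log^*N}&\text{if }2<q<3,\\ 1/12&\text{if }q\ge3.\end{cases}$$

Proof. *The space.* Let $\mathbb T_n$ be the tree of sequences of positive integers of lengths $1,\dots,n$. For $\omega\in\mathbb N^n$, let $\omega|s$ be its initial segment of length $s$. For $x\in\ell_2(\mathbb T_n)$, write $\xi_s=x(\omega|s)$ for $s\le n$, and $\xi_{n+1}=0$. Let $E_n$ be $\ell_2(\mathbb T_n)$ with the equivalent norm
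$$\|x\|=\max\Bigl\{n^{-1/2}\|x\|_2,\ \sup_\omega\sum_{s=1}^n|\xi_s-\xi_{s+1}|\Bigr\}.$$
The indicator $z_\omega$ of a branch has norm $1$. Let $E_*$ be the $\ell_2$-sum of the spaces $E_n$. It is separable and reflexive.

Fix $k=\log^*N$ and $n=\operatorname{tow}(k)\ge N$. We regard the coordinate functionals $e_t^*$, $t\in\mathbb T_n$, as functionals on $E_*$.

*The operators.* Take $g$, $\eta$ and $\delta$ from Lemma 3.9, and put
$$G_s(p)=g_s(p)+\sum_{i<s}p_i-\sum_{i>s}p_i+3\eta s.$$
We have added a skew linear mapping and a constant, so $G$ still satisfies (3.25).

Fix $\omega$, and let $\xi_s=\langle x,e^*_{\omega|s}\rangle$ for $s\le n$ and $\xi_{n+1}=0$. By Lemma 2.2 and (3.25), for each $x\in E_*$ there is exactly one $p=p(x)\in\Pi_{n+1}$ with
$$(G(p)+\xi)\cdot(p'-p)\ge0\quad\forall\,p'\in\Pi_{n+1}.\tag{3.27}$$
Define
$$A_\omega x=-\sum_{s=1}^np_s(x)\,e^*_{\omega|s}.$$

Let $h=p(x')-p(x)$. The identity $\sum_{s\le n}h_s\xi_s=\sum_{s\le n}H_s(\xi_s-\xi_{s+1})$ shows that $\|A_\omega x'-A_\omega x\|\le\max_i|H_i|$. Adding the inequalities (3.27) for $x$ and $x'$, and using (3.25), we obtain
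$$\langle x'-x,A_\omega x'-A_\omega x\rangle\ge\delta\|A_\omega x'-A_\omega x\|^q.\tag{3.28}$$

At the last vertex of $\Pi_{n+1}$ we have $G_{n+1}-G_s\le2+\eta(1+3n)\le3$. So this vertex solves (3.27) for $x=3z_\omega$, and $A_\omega(3z_\omega)=0$.

*What one answer reveals.* Suppose that $j\le n$ and $|\xi_s|\le\eta$ for all $s\ge j$. Let $p$ solve (3.27) restricted to the vectors supported in $\{1,\dots,j\}$. For $s>j$, inequality (3.26) gives
$$(G_s(p)+\xi_s)-(G_j(p)+\xi_j)\ge-(\eta+p_j)+p_j+3\eta-2\eta=0.$$
Hence $p$ solves the full problem (3.27).

Let $A^{\omega|j}x$ be the functional $-\sum_{s\le j}p_se^*_{\omega|s}$ formed from the solution of the restricted problem. It is defined and continuous for all $x$, and it depends on $\omega$ only through $\omega|j$. Under our assumption on $\xi$, we have shown that
$$A_\omega x=A^{\omega|j}x,\qquad\|A_\omega x\|\ge|\langle z_\omega,A_\omega x\rangle|=1.\tag{3.29}$$

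*Choice of the branch.* We choose $\omega_1,\dots,\omega_N$ in turn. Suppose that $\omega|(j-1)$ has been chosen. Run the method, answering each query $x_i$ with $A^{\omega|i}x_i$ for $i<j$. This determines a random point $x_j$.

For each outcome, only finitely many $t\in\mathbb T_n$ satisfy $|\langle x_j,e_t^*\rangle|>\eta$. By dominated convergence, we can choose $\omega_j$ so large that, with probability at least $1-1/(2N)$, no such $t$ equals or extends $\omega|j$.

Complete $\omega$ arbitrarily. With probability at least $1/2$, all $N$ of these events occur. In that case (3.29) shows, by induction on $j$, that the run coincides with the true run on $A_\omega$. It also shows that $\|A_\omega x_j\|\ge1$ for all $j\le N$.

*Scaling.* By (3.28), the operator $Ax=(\delta/3)^\nu A_\omega(3x)$ is of order $q$, and it vanishes at $z_\omega$. A method for these operators is, after rescaling, a method for the operators $A_\omega$. We obtain the lower bound $(\delta/3)^\nu$, and Lemma 3.9 completes the proof. □

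**Corollary 3.11.** *If $2<q<3$, then (1.3) holds for all sufficiently small $\varepsilon$. If $q\ge3$, then $N_q(\varepsilon)=\infty$ for $\varepsilon<1/12$.*

Proof. The upper bound follows from Theorem 3.5, applied with $(\varepsilon/C)^6$ in place of $\varepsilon$. For the lower bounds, take $B=0$, so that backward steps give no information about $A$. Apply Theorem 3.10, counting the output as one more query. □

**Remark 3.12.** (1) An equivalent renorming of $E_*$ changes only the constants in Theorem 3.10. Assuming that the space is strictly convex and smooth therefore does not help.

(2) The hard operators have finite-dimensional range. They are built on the spaces $E_n$, each of which is isomorphic to a Hilbert space.

## 4. Some applications

### 4.1. Variational inequality problem

Let $K$ be a nonempty closed convex subset of the unit ball of a reflexive space $E$. The error of a point $x\in K$ in the variational inequality for $A$ on $K$ is measured by
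$$\operatorname{gap}(x)=\sup_{y\in K}\langle x-y,Ax\rangle.$$

**Theorem 4.1.** (i) *If $A$ is of order $q\in(2,3)$ and $0<\varepsilon\le1/2$, then a point of $K$ with gap at most $\varepsilon$ can be found in $\operatorname{tow}(\lceil\varepsilon^{-C}\rceil)$ steps. The backward steps refer to the normal cone $N_K$.*

(ii) *If $K$ is the unit ball of $E_*$, then the lower bounds of Theorem 3.10, divided by $4$, hold for the gaps of those points $x_j$ that lie in $K$.*

Proof. (i) By Lemma 2.2, the operator $A+N_K$ has a zero in $K$. If $b\in N_K(x)$, then $\operatorname{gap}(x)\le2\|Ax+b\|$. Now apply Theorem 3.5.

(ii) Replace each operator $A$ of Theorem 3.10 by $A'x=2^{-\nu}A(2x)$. This operator is of order $q$ and has a zero $z'$ with $\|z'\|\le1/2$. By monotonicity,
$$\operatorname{gap}(x)=\langle x,A'x\rangle+\|A'x\|\ge\langle z',A'x\rangle+\|A'x\|\ge\tfrac14\|A(2x)\|.\qquad\square$$

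### 4.2. Equilibrium problem

Let $K$ be a nonempty closed convex subset of a reflexive space. Let $\Phi\colon K\times K\to\mathbb R$ vanish on the diagonal and satisfy $\Phi(x,y)+\Phi(y,x)\le0$. Assume that $\Phi$ is upper hemicontinuous in $x$, and convex and lower semicontinuous in $y$. By [2], the operator
$$B_\Phi x=\{b\in E^*\colon\Phi(x,y)\ge\langle y-x,b\rangle\ \ \forall\,y\in K\},\quad x\in K,$$
with empty values outside $K$, is maximal monotone. Theorem 3.5 with $B=B_\Phi$ gives the following result.

**Theorem 4.2.** *Let $A$ be of order $q\in(2,3)$. Suppose that some $z\in K$ with $\|z\|\le1$ satisfies $\Phi(z,y)+\langle y-z,Az\rangle\ge0$ for all $y\in K$. Then for $0<\varepsilon\le1/2$, at most $\operatorname{tow}(\lceil\varepsilon^{-C}\rceil)$ steps are needed to find $x\in K$ with*
$$\Phi(x,y)+\langle y-x,Ax\rangle\ge-\varepsilon\|y-x\|\quad\forall\,y\in K.$$

## 5. Conclusions

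For forward operators of order $2<q<3$, the residual of (1.1) can be made small in a number of steps that does not depend on the reflexive space. In the worst case this number is a tower of exponentials whose height tends to infinity as $\varepsilon\to0$, even when $B=0$. For $q\ge3$, no uniform bound exists.

Algorithm 3.2 is an exhaustive search and is not meant for computation. By Theorem 3.10, an efficient worst-case guarantee requires a further assumption on the space or on the operator.

We have not determined the height of the tower, which lies between $c\log(1/\varepsilon)$ and $\varepsilon^{-C}$. The constant in Proposition 3.8 degenerates as $q\downarrow2$, and we make no claim about the optimal rate for $q=2$.
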